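\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mthd}{Method}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tO}{\widetilde O}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Nearly Optimal Fixed-Factorization Methods for the Implicit Complementarity Problem with an $M$-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The relaxation modulus-based method for the implicit complementarity problem solves a linear system with the same matrix $A$ in every iteration. We determine how much such solves can speed up convergence. Let $A$ be a diagonally dominant $M$-matrix with condition number $\kappa$, and let the implicit mapping be a contraction in the maximum norm. Up to logarithmic factors, $\min\{1/\varepsilon,\sqrt\kappa\}$ products and solves with $A$ suffice for relative accuracy $\varepsilon$, and every deterministic method needs that many. Without solves, order $\kappa$ products are needed. For symmetric $A$ our bound becomes $\min\{\varepsilon^{-1/2},\kappa^{1/4}\}$, which improves on the $\sqrt\kappa$ of the optimally tuned modulus method. With factorizations of $p$ fixed scalar shifts of $A$, the exponent of $\kappa$ falls to $1/(p+1)$, and to $1/(2p+2)$ in the symmetric case.
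\end{abstract}

\section{Introduction}

Implicit complementarity problems go back to the study of impulse control \cite{BL,Pang}. For $A\in\R^{n\times n}$, $q\in\R^n$ and $\zeta:\R^n\to\R^n$, the problem ICP$(q,A,\zeta)$ asks for a vector $z$ with
\begin{equation}\label{icp}
Az+q\ge0,\qquad z-\zeta(z)\ge0,\qquad (z-\zeta(z))^T(Az+q)=0.
\end{equation}
A constant $\zeta$ gives an obstacle problem, that is, a linear complementarity problem (LCP).

Modulus-based methods for the LCP \cite{Bai,DJ} are surveyed in \cite{review}. Hong and Li \cite{HL} extended them to \eqref{icp}. Zheng and Vong \cite{ZV} proposed a version that recovers $z$ in each iteration from a linear system with matrix $A$. Li, Ding and Yin \cite{LDY} kept this step, as did Kumar, Deepmala and Das \cite{KDD}, whose method is our starting point. The step is expensive, although one factorization serves for the whole run. Yet in the convergence bounds of \cite{KDD}, $A^{-1}$ occurs only in a term $|A|\Psi|A^{-1}|$ that makes them worse. This suggests the following question.

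\begin{quote}
\emph{If we can solve systems with $A$, but never factor another matrix, how fast can we solve the complementarity problem?}
\end{quote}

The answer is not evident even for the LCP, whose solution involves the inverse of an unknown principal submatrix of $A$. We give it for $M$-matrices. The table shows the number of products and solves that our methods use for relative accuracy $\varepsilon$ in the maximum norm. Here $\kappa$ bounds the condition number. The symbol $\tO$ hides powers of $\log\kappa$ and $\log(1/\varepsilon)$, and also a factor $\log n$ in the symmetric case.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
matrices factored & general $A$ & symmetric $A$\\ \hline
$A$ only & $\tO(\min\{\varepsilon^{-1},\kappa^{1/2}\})$ & $\tO(\min\{\varepsilon^{-1/2},\kappa^{1/4}\})$\\
$p$ fixed matrices $A+\sigma_jI$ & $\tO(\kappa^{1/(p+1)})$ & $\tO(\kappa^{1/(2p+2)})$
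\end{tabular}
\end{center}
We prove that the upper left entry is optimal, and we find the whole trade-off between the two operations. Up to logarithmic factors, $T_0$ products and $T_1\ge1$ solves suffice if and only if
\[
T_1\gtrsim1/\varepsilon\qquad\text{or}\qquad (T_0+1)T_1\gtrsim\kappa .
\]
We also prove that the $\tO(1/\varepsilon)$ bound fails for $H_+$-matrices. Thus the two classes differ here, although the usual analysis through comparison matrices treats them alike.

The best earlier general bound that we know with one factorization is $O(\sqrt\kappa\log(1/\varepsilon))$ for symmetric positive definite $A$. It is attained by the modulus method with its optimal scalar parameter \cite{Bai,DJ} and by Douglas--Rachford splitting \cite{GB}. Accelerated projected gradients attain it without any solves \cite{Beck}. Jacobs, L\'eger, Li and Osher \cite{JLLO} used a fixed Poisson solver to obtain grid-independent rates for the objective values of some nonsmooth problems. Since $A^{-1}\ge0$, the obstacle problem is also a covering linear program in the variable $Az+q$. Parallel methods for such programs \cite{LN,MRWZ} take $\tO(\varepsilon^{-2})$ or more iterations, use the transposed matrix, and control the objective value. Active-set methods \cite{BS}, multigrid methods \cite{GK} and the nearly linear-time algorithm for Laplacians in \cite{CPW} construct new matrices from the entries of $A$. They lie outside our setting, and we claim no improvement on their running times.

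Several ingredients are borrowed. Our inner iteration is of Uzawa type, and spatially varying penalties appear in \cite{FLN}. The multiplicative growth of the weights is inspired by \cite{LN}, and freezing $\zeta$ in an outer iteration is classical \cite{HL,Pang}. The main new point in the upper bounds is that the penalty vector $\omega$ can be made large enough while $A^{-1}\omega$ stays small, and that $A^{-1}\omega$ alone governs the cost.

Section 2 fixes the setting. Section 3 gives a fixed-point equation and the methods built on it. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces.
\item Inequalities, products, quotients, squares, minima and maxima of vectors are componentwise. We put $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.
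\item The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and other entries $-|a_{ij}|$.
\item $\bar z=-A^{-1}q$ is the unconstrained solution.
\item A \emph{product} is an evaluation $x\mapsto Ax$. A \emph{solve} is an evaluation $x\mapsto A^{-1}x$, unless another matrix is named. Arithmetic is exact.
\end{itemize}

\begin{defn}
An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. An $H_+$-matrix has positive diagonal, and its comparison matrix is an $M$-matrix. For $\kappa\ge4$, let $\M(\kappa)$ be the class of $M$-matrices, of all orders, with
\[
Ae\ge0,\qquad\|A\|\le1,\qquad\|A^{-1}\|\le\kappa .
\]
We write $m=\lceil\log_2(2\kappa)\rceil$.
\end{defn}

Until the end of Section 4 we assume that $A\in\M(\kappa)$ and that
\begin{equation}\label{contr}
\|\zeta(x)-\zeta(y)\|\le\lambda\|x-y\|\quad\text{for all }x,y,
\end{equation}
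where $\kappa$ and $\lambda<1$ are known.

This includes the following situation. Suppose that $|\zeta(x)-\zeta(y)|\le\Psi|x-y|$ with $\Psi\ge0$, that $A$ is an $M$-matrix, and that $Av\ge0$ and $\Psi v<v$ for a given $v>0$. With $V=\diag(v)$, substitute $z=Vz'$ and replace $A$ by a suitable multiple of $VAV$. Our assumptions then hold for the scaled problem, and symmetry is preserved.

For $M$-matrices, the hypotheses of \cite[Theorem 4.2]{KDD} provide such a $v$. With $D=\diag(A)$, they give $\Omega_2\ge D\Omega_1$ and a vector $u>0$ with $|A|\Psi A^{-1}\Omega_2u<A\Omega_1u$. Then $v=A^{-1}\Omega_2u$ satisfies $D\Psi v<A\Omega_1u\le\Omega_2u=Av\le Dv$.

The next two lemmas are standard.

\begin{lem}\label{comp}
Let $B$ be an $M$-matrix with $Be\ge0$, and let $\Delta\ge0$. If $(Bx)_i\le0$ whenever $x_i>\Delta$, then $x\le\Delta e$.
\end{lem}
\begin{proof}
Put $x'=x-\Delta e$ and $\mathcal I=\{i:x'_i>0\}$. Then $B_{\mathcal{II}}x'_{\mathcal I}\le(Bx')_{\mathcal I}\le0$. Principal submatrices of $B$ are $M$-matrices, so $\mathcal I$ must be empty.
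\end{proof}

For each $\psi\in\R^n$ the obstacle problem $\min\{z-\psi,Az+q\}=0$ has a unique solution \cite{CPS}. We denote it by $S(\psi)$.

\begin{lem}\label{obst}
$S(\psi)$ is the least vector $z$ with $z\ge\psi$ and $Az+q\ge0$. Moreover:
\begin{enumerate}
\item $\|S(\psi)-S(\psi')\|\le\|\psi-\psi'\|$;
\item if $\psi\le\psi'\le S(\psi)$, then $S(\psi')=S(\psi)$;
\item $\|S(\psi)-\bar z\|=\|(\psi-\bar z)_+\|$.
\end{enumerate}
\end{lem}
\begin{proof}
If $z$ is feasible and $S(\psi)_i>z_i$, then $(AS(\psi)+q)_i=0\le(Az+q)_i$. So $S(\psi)\le z$ by Lemma \ref{comp}. This gives (2). It gives (1) because $S(\psi')+\|\psi-\psi'\|e$ is feasible for $\psi$. Finally, it gives $\max\{\psi,\bar z\}\le S(\psi)\le\bar z+\|(\psi-\bar z)_+\|e$, which implies (3).
\end{proof}

Hence $S\circ\zeta$ is a $\lambda$-contraction, and its fixed point $z^*$ is the unique solution of \eqref{icp}.

\begin{defn}
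For $0<\varepsilon\le1/2$, an \emph{$\varepsilon$-solution} is a vector $z$ with $\|z-z^*\|\le\varepsilon\|\bar z-z^*\|$.
\end{defn}

For symmetric matrices we use the following consequence of \cite[Theorem 10.42]{Beck} and strong convexity.

\begin{lem}\label{acc}
Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, with respect to an inner product with norm $\|\cdot\|_*$. Let $u^*$ minimize $F$ on a closed convex set that contains $u^{(0)}$. The accelerated projected gradient method uses one gradient and one projection per step and satisfies
\[
\|u^{(k)}-u^*\|_*^2\le\frac4\mu\bigl(1-\sqrt{\mu/L}\bigr)^k\bigl(F(u^{(0)})-F(u^*)\bigr).
\]
\end{lem}

We close this section with the method that prompted our question.

\begin{mthd}[\cite{KDD}]\label{old}
Choose a splitting $A=M-N$, positive diagonal matrices $\Omega_1,\Omega_2$, a diagonal matrix $\phi$, a number $\gamma>0$ and a vector $x^{(0)}$. Repeat the following for $k=0,1,\dots$

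\noindent\textbf{Step 1}: Solve $Az^{(k)}=\gamma^{-1}\Omega_2(|x^{(k)}|-x^{(k)})-q$.

\noindent\textbf{Step 2}: Stop if $\min\{Az^{(k)}+q,\,z^{(k)}-\zeta(z^{(k)})\}$ is small.

\noindent\textbf{Step 3}: Solve
\[
(\Omega_2+(M+\phi)\Omega_1)x^{(k+1)}=(N+\phi)\Omega_1x^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-\gamma A\zeta(z^{(k)})-\gamma q.
\]
\end{mthd}

\section{Main results}

Let $B=A+\sigma I$ with $0\le\sigma\le1$. Then $B$ is an $M$-matrix with $Be\ge0$, $\|B\|\le2$ and $\|B^{-1}\|\le\kappa$. Given $f\in\R^n$, a penalty vector $\omega>0$ and a cap $c\in[0,\infty]^n$, consider the equation
\begin{equation}\label{pen}
By=\min\{c,\ \omega(f-y)_+\}.
\end{equation}
We first put it in a fixed-point form that needs only solves with $B$. Define
\begin{equation}\label{Phi}
K=B^{-1}\diag(\omega),\qquad h=Ke>0,\qquad
\Phi(u)=\min\Bigl\{\frac c\omega,\ \frac{(hu+f-Ku)_+}{e+h}\Bigr\}.
\end{equation}

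\begin{thm}\label{equiv}
The vector $y=Ku$ solves \eqref{pen} if and only if $u=\Phi(u)$.
\end{thm}
\begin{proof}
Let $\pi$ be the projection onto the box $[0,c/\omega]$. Then $\Phi(u)=\pi\bigl(u-(u+Ku-f)/(e+h)\bigr)$. For a point of the box, being fixed is a condition on the signs of the entries of $u+Ku-f$. It does not depend on the positive divisor. So $u=\Phi(u)$ is equivalent to $u=\pi(f-Ku)$, and multiplication by $\omega$ turns this into \eqref{pen}.
\end{proof}

Take $B=A$, $c=\infty$ and $f=\psi-\bar z$, and write $u=x_-$, $\Omega=\diag(\omega)$ and $\phi=\diag(h)$. The iteration $u\mapsto\Phi(u)$ becomes
\begin{align*}
Az^{(k)}&=\tfrac12\Omega(|x^{(k)}|-x^{(k)})-q,\\
(I+\phi)x^{(k+1)}&=z^{(k)}-\psi-\tfrac12\phi(|x^{(k)}|-x^{(k)}).
\end{align*}
So we keep Step 1 of Method \ref{old} and replace Step 3 by an explicit update. The relaxation matrix is itself the result of one solve. The following method chooses $\omega$.

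\begin{mthd}[Penalty doubling]\label{A}
The input consists of $B,f,c$, a positive number $R\ge\|f_+\|$ and a number $t\ge1$. Put $\delta=R/t$ and $\Lambda=(m+1)t$.

\noindent\textbf{Step 0}: Set $\omega=(t/\kappa)e$ and $j=0$.

\noindent\textbf{Step 1}: Compute $h$. Starting from $u=0$, apply $\Phi$ exactly $\lceil3(1+\Lambda)\ln\Lambda\rceil$ times. Set $\hat y=Ku$.

\noindent\textbf{Step 2}: If $j=m$, return $\nu=\min\{c,\omega(f-\hat y)_+\}$ and $y=B^{-1}\nu$.

\noindent\textbf{Step 3}: Double each $\omega_i$ for which $f_i-\hat y_i>2\delta$ and $\omega_i\delta<c_i$. Increase $j$ by one and go to Step 1.
\end{mthd}

The cost of this method is roughly $R/\delta$. The next method uses products, and optionally shifted solves, to keep this ratio small. Fix an integer $1\le p\le m$ and numbers $\rho_0,\dots,\rho_p\in[2,\kappa]$ with $\rho_0\cdots\rho_p\ge\kappa$. Put
\[
\sigma_j=(\rho_0\cdots\rho_j)^{-1}\quad(0\le j<p),\qquad\sigma_p=0,\qquad B_j=A+\sigma_jI.
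\]
Only $B_1,\dots,B_p$ are factored, and $B_p=A$.

\begin{mthd}[One halving cycle]\label{B}
The input consists of $\psi$ and $E>0$ with $S(\psi)\le\psi+Ee$. Put
\[
\delta=\frac{E}{16(p+1)},\qquad W_j(z)=Az+q+\sigma_j(z-\psi+Ee).
\]

\noindent\textbf{Step 1}: Starting from $\psi$, apply $z\mapsto\max\{\psi,\,z-W_0(z)/(1+\sigma_0)\}$ exactly $\lceil(1+\rho_0)\ln(16(p+1)\rho_0)\rceil$ times. Call the result $z^0$.

\noindent\textbf{Step 2}: For $j=1,\dots,p$, compute $g=W_j(z^{j-1})$ and run Method \ref{A} with
\[
B=B_j,\qquad f=B_j^{-1}g_-,\qquad c=g_+,\qquad R=3\rho_jE,\qquad t=R/\delta .
\]
With its output $y$, set $z^j=z^{j-1}+f-y$.

\noindent\textbf{Step 3}: Return $\psi'=\max\{\psi,\,z^p-\frac14Ee\}$ and $E'=E/2$.
\end{mthd}

Either method can serve as the inner solver for \eqref{icp}.

\begin{mthd}[The implicit problem]\label{C}
Put $z^{(0)}=\bar z$ and
\[
E_k=\Bigl(\frac{1+\lambda}2\Bigr)^k\frac{\|(\zeta(\bar z)-\bar z)_+\|}{1-\lambda}.
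\]
If $E_0=0$, return $\bar z$. Otherwise use one of the following updates for all $k=0,1,\dots$

\noindent\textbf{Variant I}: Run Method \ref{A} with $B=A$, $f=\zeta(z^{(k)})-\bar z$, $c=\infty$, $R=\|f_+\|$ and $t=16/((1-\lambda)\varepsilon)$. Set $z^{(k+1)}=\bar z+y$, where $y=0$ if $R=0$.

\noindent\textbf{Variant II}: Start from $\psi=\max\{\zeta(z^{(k)}),\,z^{(k)}-2E_ke\}$ and $E=4E_k$. Run $\lceil\log_2(8/(1-\lambda))\rceil$ successive cycles of Method \ref{B}, and let $z^{(k+1)}$ be the last obstacle returned.
\end{mthd}

Three choices of parameters give the table in the introduction.
\begin{enumerate}
\item Variant I uses only solves with $A$.
\item Variant II with $p=1$ and $\rho_0=\rho_1=\sqrt\kappa$ uses products and solves with $A$.
\item Variant II with all $\rho_j=\max\{2,\kappa^{1/(p+1)}\}$ uses $p$ factorizations, none of which depends on $q$, $\zeta$ or $\varepsilon$.
\end{enumerate}

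\section{Convergence analysis}

We begin with the inner iteration. Its rate depends only on $\|h\|$, and neither symmetry nor the dimension plays a role.

\begin{thm}\label{inner}
Let $\chi=\|h\|/(1+\|h\|)$. For all $u,u'\in\R^n$,
\begin{equation}\label{vec}
K\bigl[(\Phi(u)-\Phi(u'))^2\bigr]\le\chi^2K\bigl[(u-u')^2\bigr].
\end{equation}
Equation \eqref{pen} has a unique solution $y$, and $\|K\Phi^k(0)-y\|\le\chi^k\|h\|\,\|f_+\|$.
\end{thm}
\begin{proof}
Let $d\in\R^n$ and $a=(Kd)/h$. Then $Bh=\omega$ and $B(ha)=\omega d$. We use the discrete Picone identity (see \cite{Am}) in the form
\[
B(ha^2)_i-2a_iB(ha)_i+a_i^2(Bh)_i=\sum_{l\ne i}b_{il}h_l(a_l-a_i)^2\le0.
\]
It gives $B(ha^2)\le\omega(2ad-a^2)=\omega(d^2-(d-a)^2)$. Since $B^{-1}\ge0$, we obtain
\begin{equation}\label{pic}
(Kd)^2/h+K[(d-a)^2]\le K[d^2].
\end{equation}
For $d=u-u'$, definition \eqref{Phi} gives $|\Phi(u)-\Phi(u')|\le\chi|d-a|$. Together with $K\ge0$ and \eqref{pic}, this proves \eqref{vec}.

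The matrix $K$ has no zero column, so $(e^TK[d^2])^{1/2}$ is a norm. By \eqref{vec}, $\Phi$ is a contraction in this norm. Let $u$ be its fixed point. By Theorem \ref{equiv}, $y=Ku$ is the unique solution of \eqref{pen}. Since $y\ge0$, we have $0\le u\le f_+$. For $d=\Phi^k(0)-u$, inequalities \eqref{pic} and \eqref{vec} give
\[
(Kd)^2\le h\,K[d^2]\le\chi^{2k}h\,K[u^2]\le\chi^{2k}\|f_+\|^2h^2.\qedhere
\]
\end{proof}

Next we show that $h$ grows only linearly during Method \ref{A}, although entries of $\omega$ may grow exponentially.

\begin{thm}\label{doubling}
Method \ref{A} uses $O(m^2t\log(mt))$ solves with $B$. Its output satisfies $0\le\nu=By\le c$ and the following.
\begin{enumerate}
\item[(a)] $y\le v+\delta e$ for every $v$ with $v\ge f$ and $Bv\ge0$.
\item[(b)] If $\nu_i<c_i$, then $y_i\ge f_i-4\delta$.
\end{enumerate}
\end{thm}
\begin{proof}
The number of solves follows from the definition of the method. Let $\omega^j,h^j,\hat y^j$ be the quantities of stage $j$, and let $y^j$ be the exact solution of \eqref{pen} for $\omega^j$.

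Let $v$ be as in (a). If $y^j_i>v_i$, then $(By^j)_i=0\le(Bv)_i$. So $y^j\le v$ by Lemma \ref{comp}. In particular, $0\le y^j\le Re$. Similarly, $y^j_i>y^{j+1}_i$ implies $(By^j)_i\le(By^{j+1})_i$, because $\omega^j\le\omega^{j+1}$. Hence $y^j\le y^{j+1}$.

We claim that
\begin{equation}\label{growth}
\|h^j\|\le(j+1)t,\qquad\|\hat y^j-y^j\|\le\delta/\Lambda\qquad(0\le j\le m).
\end{equation}
The first bound holds for $j=0$. Whenever it holds, Theorem \ref{inner} gives $\|\hat y^j-y^j\|\le\Lambda^{-3}\Lambda R\le\delta/\Lambda$. If $\omega_i$ is then doubled, we have $f_i-y_i^j>\delta$ and $c_i>\omega_i^j\delta$, so $(By^j)_i\ge\omega^j_i\delta$. Since $By^j\ge0$, it follows that
\[
\omega^{j+1}-\omega^j\le By^j/\delta,\qquad\text{and hence}\qquad h^{j+1}\le h^j+y^j/\delta\le h^j+te .
\]
This proves \eqref{growth}. Now $|\nu-By^m|\le\omega^m\delta/\Lambda$, so $\|y-y^m\|\le\delta$. This proves (a).

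For (b), let $\nu_i<c_i$, so that $\nu_i=\omega^m_i(f_i-\hat y^m_i)_+$. It suffices to find a stage $j\le m$ with $f_i-\hat y_i^j\le2\delta$, since then $f_i-y^m_i\le f_i-y^j_i\le3\delta$. Suppose that there is none. Then $c_i>\nu_i>2\omega^m_i\delta$, so $\omega_i$ was doubled at every stage $j<m$. Thus $\omega^m_i=2^mt/\kappa\ge2t$ and $\nu_i>4R$. This contradicts $\nu_i\le\|B\|\|y\|\le2(R+\delta)\le4R$.
\end{proof}

\begin{coro}\label{low}
Run Method \ref{A} with $B=A$, $f=\psi-\bar z$, $c=\infty$ and $R=\|f_+\|>0$. Then
\[
\|\bar z+y-S(\psi)\|\le\frac4t\,\|\bar z-S(\psi)\|.
\]
\end{coro}
\begin{proof}
Part (a) with $v=S(\psi)-\bar z$ gives $\bar z+y\le S(\psi)+\delta e$. By (b), the vector $\bar z+y+4\delta e$ is feasible, so it is at least $S(\psi)$. Now use Lemma \ref{obst}(3).
\end{proof}

\begin{thm}\label{cycle}
The output of Method \ref{B} satisfies $S(\psi')=S(\psi)$ and $\psi'\le S(\psi)\le\psi'+E'e$. The method uses $O(\rho_0m)$ products and, for each $j=1,\dots,p$, at most $O(p\rho_jm^3)$ solves with $B_j$.
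\end{thm}
\begin{proof}
Write $s=S(\psi)$ and $\Delta_j=4(j+1)\delta\le E/4$. We show by induction on $j$ that there is a vector $w^j\ge0$ such that
\begin{enumerate}
\item[(i)] $\psi-\Delta_je\le z^j\le s+\Delta_je$;
\item[(ii)] $z^j_i\le\psi_i+\Delta_j$ whenever $w^j_i>0$;
\item[(iii)] $\|W_j(z^j)-w^j\|\le\sigma_jE/16$.
\end{enumerate}

Let $\tilde z$ solve $\min\{z-\psi,W_0(z)\}=0$, and put $w^0=W_0(\tilde z)$. If $\tilde z_i>s_i$, then $w_i^0=0$, so $(A\tilde z+q)_i\le0\le(As+q)_i$. Hence $\psi\le\tilde z\le s$ by Lemma \ref{comp}. Since $I-A\ge0$ and $(I-A)e\le e$, the map in Step 1 is a contraction with factor $1/(1+\sigma_0)$. Its fixed point is $\tilde z$. Therefore $\|z^0-\tilde z\|\le\sigma_0\delta$. Since $\|B_0\|\le2$ and $\delta\le E/32$, statements (i)--(iii) hold for $j=0$.

Assume them for $j-1$. We have
\[
g=W_{j-1}(z^{j-1})-(\sigma_{j-1}-\sigma_j)(z^{j-1}-\psi+Ee).
\]
By (i) and $\sigma_j\le\sigma_{j-1}/2$, the entries of the subtracted vector lie between $\frac38\sigma_{j-1}E$ and $\frac94\sigma_{j-1}E$. So (iii) gives
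\[
g_+\le w^{j-1},\qquad g_-\le3\sigma_{j-1}Ee.
\]
Also $\|B_j^{-1}\|\le\rho_0\cdots\rho_j$. For $j<p$ this follows from $B_je\ge\sigma_je$, and for $j=p$ from the choice of the $\rho_i$. Thus $\|f\|\le3\rho_jE=R$, and Theorem \ref{doubling} applies.

Put $w^j=g_+-\nu\ge0$. Then $W_j(z^j)=g+g_--\nu=w^j$, which gives (iii). Theorem \ref{doubling}(a) with $v=f$ gives $z^j\ge z^{j-1}-\delta e$, and hence the lower bound in (i). If $w^j_i>0$, then $\nu_i<c_i$ and $w_i^{j-1}>0$. By Theorem \ref{doubling}(b), $z_i^j\le z_i^{j-1}+4\delta\le\psi_i+\Delta_j$, which is (ii). Finally, if $z^j_i>s_i+\Delta_j$, then $w^j_i=0$ by (ii). In that case $(Az^j+q)_i\le0\le(As+q)_i$, so Lemma \ref{comp} gives the upper bound in (i).

For $j=p$ we have $Az^p+q=w^p\ge0$. So $z^p+\Delta_pe$ is feasible and is at least $s$. Together with (i), this gives $\|z^p-s\|\le E/4$. The claims about $\psi'$ follow from Lemma \ref{obst}(2). The costs follow from Theorem \ref{doubling} with $t=48(p+1)\rho_j$, using $p\le m$ and $\rho_j\le\kappa$.
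\end{proof}

We can now bound the cost of solving \eqref{icp}.

\begin{thm}\label{main}
Let $A\in\M(\kappa)$ and let $\zeta$ satisfy \eqref{contr}. Both variants of Method \ref{C} reach an $\varepsilon$-solution in $O(\log(1/\varepsilon))$ outer iterations. Each outer iteration evaluates $\zeta$ once and uses
\begin{enumerate}
\item in Variant I, $O(\varepsilon^{-1}m^2\log(m/\varepsilon))$ solves with $A$;
\item in Variant II, $O(\rho_0m)$ products and $O(p\rho_jm^3)$ solves with each $B_j$, $1\le j\le p$.
\end{enumerate}
The constants depend only on $\lambda$. The remaining work is $O(n)$ per product or solve.
\end{thm}
\begin{proof}
Put $d_k=\|z^{(k)}-z^*\|$ and $s^k=S(\zeta(z^{(k)}))$. Then $\|s^k-z^*\|\le\lambda d_k$.

In Variant I, Corollary \ref{low} gives
\[
d_{k+1}\le\lambda d_k+\tfrac14(1-\lambda)\varepsilon(d_0+d_k).
\]
By induction $d_k\le d_0$, and therefore $d_k\le(\lambda^k+\varepsilon/2)d_0$.

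In Variant II, Lemma \ref{obst}(3) gives $(1-\lambda)E_0=\|s^0-\bar z\|$, so $d_0\le E_0\le2d_0/(1-\lambda)$. Suppose that $d_k\le E_k$. Then $\|s^k-z^{(k)}\|\le2E_k$, so the starting obstacle satisfies $S(\psi)=s^k\le\psi+4E_ke$. By Theorem \ref{cycle}, $\|z^{(k+1)}-s^k\|\le(1-\lambda)E_k/2$. Hence $d_{k+1}\le E_{k+1}$.

The costs follow from Theorems \ref{doubling} and \ref{cycle}.
\end{proof}

For $p=m$ and all $\rho_j=2$, the total number of products and solves is $O(\log^5\kappa\,\log(1/\varepsilon))$.

\begin{coro}\label{sym}
Suppose in addition that $A$ is symmetric. Use the accelerated projected gradient method in Step 1 of Methods \ref{A} and \ref{B}. Then the costs per outer iteration become
\begin{enumerate}
\item in Variant I, $O(\varepsilon^{-1/2}m^{3/2}\log(n\kappa/\varepsilon))$ solves with $A$;
\item in Variant II, $O(\sqrt{\rho_0}\log(n\kappa))$ products and $O(\sqrt{p\rho_j}\,m^{3/2}\log(n\kappa))$ solves with each $B_j$.
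\end{enumerate}
\end{coro}
\begin{proof}
The proofs above use these two steps only through the bounds $\|\hat y^j-y^j\|\le\delta/\Lambda$ and $\|z^0-\tilde z\|\le\sigma_0\delta$.

In Method \ref{A}, $K$ is self-adjoint for the inner product $\langle u,u'\rangle=\sum_i\omega_iu_iu_i'$. Its spectrum lies in $(0,\|h\|]\subseteq(0,\Lambda]$. The fixed point $u^*$ of $\Phi$ minimizes
\[
F(u)=\tfrac12\langle u,u+Ku\rangle-\langle f,u\rangle
\]
on $[0,c/\omega]$, and $F(0)-F(u^*)\le\frac12\langle f_+,f_+\rangle$. The entries of $\omega$ differ by a factor of at most $2^m$. Lemma \ref{acc} with $\mu=1$ and $L=1+\Lambda$ therefore gives
\[
\|u^{(k)}-u^*\|^2\le2^{m+1}nR^2\bigl(1-(1+\Lambda)^{-1/2}\bigr)^k.
\]
After $O(\sqrt\Lambda\log(n\kappa\Lambda))$ steps, each with one solve, we have $\|u^{(k)}-u^*\|\le\delta/\Lambda^2$. This suffices because $\|K\|\le\Lambda$.

In Method \ref{B}, $\tilde z$ minimizes the quadratic with gradient $W_0$ on $\{z\ge\psi\}$. By complementarity, the initial gap is $\frac12(\tilde z-\psi)^TB_0(\tilde z-\psi)\le nE^2$. Lemma \ref{acc} with $\mu=\sigma_0$ and $L=2$ shows that $O(\sqrt{\rho_0}\log(n\kappa))$ steps suffice.
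\end{proof}

In this corollary, the choice of condition number matters only up to a factor $2+\ln n$. Indeed, $\|A\|\le2\max_ia_{ii}\le2\lambda_{\max}(A)$. Also, integrating $\|\exp(-\tau A)\|\le\min\{1,\sqrt n\exp(-\tau\lambda_{\min}(A))\}$ gives $\|A^{-1}\|\le(1+\frac12\ln n)/\lambda_{\min}(A)$.

For the five-point Dirichlet Laplacian on an $N\times N$ grid we have $\kappa=O(N^2)$. So $\tO(\sqrt N)$ Poisson solves and products suffice for every obstacle, however irregular its contact set. The bounds of \cite{Bai,DJ,GB} give $\tO(N)$.

\section{Lower bounds}

A \emph{$(T_0,T_1)$-method} is a deterministic procedure that knows $n,q,\zeta$ and $\kappa$ and learns about $A$ only through at most $T_0$ products and $T_1$ solves. It may choose the order and the arguments of these calls adaptively, and may compute anything between calls. Method \ref{C} with $p=1$ is of this kind. So is Method \ref{old} with prescribed diagonal matrices $M,\Omega_1,\Omega_2,\phi$.

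\begin{thm}\label{lower}
Let $T_0,T_1\ge0$ be integers and let $\kappa\ge5(T_0+2)(T_1+1)$. In each of the following cases there are $n$ and a constant mapping $\zeta$ such that, for $q=0$, every $(T_0,T_1)$-method fails to return an $\varepsilon$-solution for some matrix $A$ of the stated class.
\begin{enumerate}
\item $A\in\M(\kappa)$ and $\varepsilon=1/(10(T_1+1))$.
\item $A$ is an $H_+$-matrix with $\langle A\rangle\in\M(\kappa)$, and $\varepsilon=1/5$.
\end{enumerate}
\end{thm}

We use a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}. The matrix describes paths along which a hidden bit occurs every $\ell$ steps. Products cannot carry the bit across such a gap. A volume count, reminiscent of data-rate bounds in control \cite{TM}, shows that a few solves cannot always do so either. We first allow tiny errors in the answers and then remove them.

Put $s=1$ in case (1) and $s=-1$ in case (2). Define
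\[
\ell=T_0+2,\qquad\alpha=1-\frac1{2(T_1+1)},\qquad\beta=\alpha^{1/\ell}.
\]
Then $\alpha\ge\frac12$, $\alpha^{T_1}>\frac12$ and $(1-\beta)^{-1}\le2\ell(T_1+1)$. Put $a_1=1$. Put $a_0=\alpha$ if $s=1$, and $a_0=0$ if $s=-1$.

Each index $i$ will have a fixed \emph{position} in $\{0,\dots,\ell-1\}$. An index at position $\ell-1$ also has a fixed bit $b$ and obstacle value $\psi_i=a_b$. At the other positions, $\psi_i=0$. We take $\zeta\equiv\psi$.

A \emph{path matrix} is a matrix $A=I-J$ in which each row $i$ of $J$ has exactly one nonzero entry. Its column, called the \emph{successor} of $i$, has the next position modulo $\ell$. The entry is $s\beta$ if $i$ has position $\ell-1$, and $\beta$ otherwise.

For a path matrix, \eqref{icp} reads $z=\max\{\psi,Jz\}$. Its unique solution is
\begin{equation}\label{pathsol}
z_i^*=\beta^{\ell-1-t}a_b,
\end{equation}
where $t$ is the position of $i$ and $b$ is the first bit on the path that starts at $i$. To check this at position $\ell-1$, note that there $(Jz^*)_i=s\alpha a_{b'}\le a_0\le\psi_i$, where $b'$ is the next bit.

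\begin{lem}\label{noisy}
For every $\eta\in(0,1)$ there are $n$, positions, bits and a rule for answering calls with the following property. Suppose that at most $T_0$ products and $T_1$ solves are requested adaptively, with arguments $\|x\|\le1$. Then the rule maintains a nonempty, shrinking family of path matrices, each of which satisfies $\|Ax-y\|\le3\eta$ for every product answer $y$ and $\|Ay-x\|\le3\eta$ for every solve answer $y$. The final family contains two matrices whose solutions are at distance at least $\alpha(a_1-a_0)$.
\end{lem}
\begin{proof}
\emph{The graph.} Partition $\R^k$ into half-open cubes of side $\eta$ centred at the points of $(\eta\mathbb Z)^k$. Let $[r]$ be the centre of the cube containing $r$. After $k$ solves we keep a nonempty finite union $U$ of these cubes and two injective maps $F_0,F_1:U\to U$. They have two properties:
\begin{itemize}
\item each map has the form $r\mapsto s\alpha r+\text{const}$ on each piece of a finite measurable partition of $U$;
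\item every cube of $U$ meets $F_0(U)\cup F_1(U)$.
\end{itemize}
The \emph{vertices} are the centres of the cubes of $U$. The \emph{edges} are the triples $\tau=([F_b(r)],b,[r])$ with $r\in U$ and $b\in\{0,1\}$. We call the three entries the source, the bit and the target of $\tau$. Every vertex is the source of an edge. Initially $k=0$ and $U$ is a point, so there is one vertex with two loops.

\emph{The pools.} After $j$ products, the last $j+1$ positions are called \emph{informed}. Position $0$ is never informed. Each index is either \emph{live} or \emph{retired}, and a retired index has a permanent successor. The live indices at each position are partitioned into nonempty \emph{pools}. An informed position has one pool for each edge, and any other position has one pool for each vertex. Initially all indices are live, and the two pools at position $\ell-1$ consist of the indices with bit $0$ and bit $1$.

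For an edge $\tau$ and $t<\ell$, let $\Pi_t(\tau)$ be the pool at position $t$ that belongs to $\tau$ if $t$ is informed, and to the source of $\tau$ otherwise. Let $\Pi_\ell(\tau)$ be the pool at position $0$ that belongs to the target of $\tau$. We say that $i'$ is an \emph{allowed} successor of a live index $i$ if $i\in\Pi_t(\tau)$ and $i'\in\Pi_{t+1}(\tau)$ for some $\tau$ and some $t<\ell$. Every live index has an allowed successor.

Our family consists of the path matrices in which live indices have allowed successors and retired indices have their permanent ones. An index retired during a call receives a successor that was allowed just before that call. In the updates below, a pair that is allowed afterwards was also allowed before. So the family shrinks, and earlier answers remain valid.

\emph{Beginning a call.} Round the entries of the argument $x$ to $\eta\mathbb Z$. In each pool keep a largest subset with a common rounded value, and retire the other indices. Let $\bar x_t(\tau)$ be this value on $\Pi_t(\tau)$.

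\emph{Answering a product.} One more position becomes informed. Divide each of its pools as evenly as possible among the edges with the corresponding source. For $i\in\Pi_t(\tau)$ answer
\[
y_i=x_i-\beta\bar x_{t+1}(\tau),
\]
with $s\beta$ in place of $\beta$ when $t=\ell-1$. This is well defined. Indeed, if $t$ is still uninformed, then $t+1$ was uninformed at the beginning of the call, so $\bar x_{t+1}(\tau)$ depends only on the source of $\tau$. Answer exactly in the retired rows. The error is at most $\eta/2$.

\emph{Answering a solve.} Put $c(\tau)=\sum_{t<\ell}\beta^t\bar x_t(\tau)$, so that $|c(\tau)|\le2\ell$. Extend the maps by
\[
F_b'(r,\xi)=\bigl(F_b(r),\ s\alpha\xi+c([F_b(r)],b,[r])\bigr).
\]
These maps are injective and have the required piecewise form. They map $U\times\mathcal J$ into itself if $\mathcal J$ is a sufficiently long interval made of grid cells and centred at $0$. Repeatedly delete a cube that meets neither image of the current set. Each deletion leaves a nonempty invariant set, since the images are not deleted. When no such cube remains, we have the new $U$.

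Dropping the last coordinate sends new vertices to old vertices and new edges to old edges. Divide each old pool as evenly as possible among the new vertices or edges lying over it. If there are none, retire the pool.

Consider a new edge $\tau'$ over $\tau$. The last coordinates $\xi$ of its source and $\xi'$ of its target satisfy
\begin{equation}\label{edge}
|\xi-c(\tau)-s\alpha\xi'|\le\eta .
\end{equation}
On $\Pi_t(\tau')$, $t<\ell$, answer with the number $Y_t$ defined by
\[
Y_0=\xi,\qquad Y_{t+1}=(Y_t-\bar x_t(\tau))/\beta .
\]
At an uninformed position this depends only on the source of $\tau'$, so it is well defined. In live rows with $t<\ell-1$, the residual $Ay-x$ is at most $\eta/2$ in modulus. At position $\ell-1$ we have
\[
\beta^{\ell-1}\bigl(Y_{\ell-1}-s\beta\xi'-\bar x_{\ell-1}(\tau)\bigr)=\xi-c(\tau)-s\alpha\xi'.
\]
By \eqref{edge} and $\beta^{\ell-1}\ge\frac12$, the residual there is at most $2\eta+\eta/2$. Define the retired entries of $y$ by the equations $y_i=x_i+(Jy)_i$ in the retired rows. These have a unique solution because $\beta<1$.

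\emph{Conclusion.} The numbers of vertices, edges and rounded values are bounded in terms of $T_0,T_1,\eta$ alone. So all required pools are nonempty if the initial pools are large enough. This fixes $n$.

At the end $k\le T_1$. Each of $F_0(U)$ and $F_1(U)$ has volume $\alpha^k\operatorname{vol}U>\frac12\operatorname{vol}U$, so they intersect. (For $k=0$ both equal $U$.) Hence there are edges $\tau_0,\tau_1$ with a common source and with bits $0,1$. Fix $i\in\Pi_0(\tau_0)=\Pi_0(\tau_1)$. For each $b$, the family contains a matrix whose path from $i$ runs through $\Pi_1(\tau_b),\dots,\Pi_{\ell-1}(\tau_b)$. By \eqref{pathsol}, its solution has $z_i^*=\beta^{\ell-1}a_b$. Since $\beta^{\ell-1}\ge\alpha$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We place an intermediary between the method and the rule of Lemma \ref{noisy}. Its answers will be exact for a small perturbation of each matrix in the final family. Put
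\[
T=T_0+T_1,\qquad\theta=\frac{1-\beta}{100(T_1+1)},\qquad C=4\Bigl(3+\frac{2^{T+1}}{1-\beta}\Bigr),\qquad\eta=\frac{\theta}{4(8C)^T}.
\]
Let $\theta_j=8^{-j}\theta$ if $s=1$, and $\theta_j=0$ if $s=-1$.

The intermediary keeps vectors $u^0,\dots,u^k$ and $g^0,\dots,g^k$ and distinct indices $i_0,\dots,i_k$ such that, for all $j\le k$ and every $A$ in the current family,
\begin{equation}\label{basis}
\|u^j\|=u^j_{i_j}=1,\qquad u^j_{i_l}=0\quad(l<j),\qquad\|Au^j-g^j\|\le C^k\eta .
\end{equation}
It starts with any $i_0$, with $u^0=e$, and with $g^0=Ae$, which is the same for all path matrices. Its answers are those of a linear map that sends $u^j$ to $g^j-\theta_je$. The vectors $g^j-\theta_je$ and the vectors $g^j$ span the same space $G$. This is clear for $s=-1$, and for $s=1$ both spans contain $e$.

A product with argument in the span of the $u^j$, or a solve with argument in $G$, is answered by linearity. Otherwise the intermediary first enlarges its lists, using one call of the same kind to the rule.

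For a product, subtract multiples of $u^0,\dots,u^k$ in turn from the argument until it vanishes at $i_0,\dots,i_k$. Divide the remainder by an entry of largest modulus. This defines $u^{k+1}$ and $i_{k+1}$. Let $g^{k+1}$ be the answer of the rule to the product with $u^{k+1}$. Then \eqref{basis} is preserved.

For a solve, subtract a nearest point of $G$ from the argument and rescale. We obtain $x$ with $\|x\|=\operatorname{dist}(x,G)=1$. The answer $y$ of the rule satisfies $\|y\|\le2/(1-\beta)$. The same elimination gives $y=\sum_j\gamma_ju^j+y'$, where $|\gamma_j|\le2^j\|y\|$ and $y'$ vanishes at $i_0,\dots,i_k$. The vector $x'=x-\sum_j\gamma_jg^j$ satisfies
\[
\|x'\|\ge1,\qquad\|Ay'-x'\|\le\tfrac14C^{k+1}\eta\le\tfrac12 .
\]
Since $\|A\|\le2$, we get $\|y'\|\ge\frac14$. Divide $y'$ and $x'$ by an entry of $y'$ of largest modulus. This defines $u^{k+1}$, $g^{k+1}$ and $i_{k+1}$. Again \eqref{basis} is preserved, and the original argument now lies in $G$.

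When the method stops, let $A=I-J$ be either of the two matrices provided by Lemma \ref{noisy}. Define a matrix $X$, supported on the columns $i_0,\dots,i_k$, by
\[
Xu^j=Au^j-g^j+\theta_je\qquad(0\le j\le k).
\]
In each row $i$ this is a unit triangular system. By \eqref{basis}, its solution satisfies
\[
\Bigl|X_{i,i_j}+\sum_{l>j}X_{i,i_l}u^j_{i_l}-\theta_j\Bigr|\le\tfrac14\,8^{-T}\theta .
\]
Since $\frac32\sum_{l>j}8^{-l}<\frac14\,8^{-j}$, backward induction gives $|X_{i,i_j}-\theta_j|\le\frac12\,8^{-j}\theta$. Thus $\|X\|\le2\theta$, and $X\ge0$ when $s=1$.

The matrix $\tilde A=I-(J+X)$ sends $u^j$ to $g^j-\theta_je$. So all answers given to the method are exact for $\tilde A$. Since $\|J+X\|\le\beta+2\theta<1$, the matrix $\tilde A$ is a strictly diagonally dominant $H_+$-matrix. It is an $M$-matrix when $s=1$. Moreover, $\|\tilde A/2\|\le1$ and
\[
\|\langle\tilde A/2\rangle^{-1}\|\le\frac2{1-\beta-2\theta}\le5\ell(T_1+1)\le\kappa .
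\]
Thus $\tilde A/2$ belongs to the stated class. Halving the matrix does not change the solution and only rescales the answers, so we may argue with $\tilde A$.

The solution $\tilde z$ for $\tilde A$ satisfies $\tilde z=\max\{\psi,(J+X)\tilde z\}$. Hence $\|\tilde z\|=\|\psi\|=1$, while $\bar z=0$. Its distance from the solution for $A$ is at most
\[
\frac{2\theta}{1-\beta-2\theta}\le\frac1{49(T_1+1)}.
\]
The method returns the same vector for both perturbed matrices. For one of them, its error is therefore at least
\[
\frac{\alpha(a_1-a_0)}2-\frac1{49(T_1+1)}.
\]
For $s=1$ this is at least $(\frac18-\frac1{49})/(T_1+1)>1/(10(T_1+1))$. For $s=-1$ it is at least $\frac14-\frac1{49}>\frac15$.
\end{proof}

\begin{coro}\label{tight}
If a $(T_0,T_1)$-method returns an $\varepsilon$-solution for all $A\in\M(\kappa)$, all $q$ and all $\zeta$ satisfying \eqref{contr}, then
\[
T_1+1>\frac1{10\varepsilon}\qquad\text{or}\qquad(T_0+2)(T_1+1)>\frac\kappa5 .
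\]
Conversely, such methods exist with $T_0=0$ and $T_1=\tO(1/\varepsilon)$. They also exist with $T_0=\tO(\rho)$ and $T_1=\tO(\kappa/\rho)$, for every $\rho\in[2,\kappa/2]$.
\end{coro}
\begin{proof}
The first statement is Theorem \ref{lower}(1). The others follow from Theorem \ref{main}, using Variant I, and Variant II with $p=1$, $\rho_0=\rho$ and $\rho_1=\kappa/\rho$.
\end{proof}

In particular, a method without solves needs $\Omega(\kappa)$ products already for $\varepsilon=1/10$. By Theorem \ref{lower}(2), $H_+$-matrices require $\Omega(\sqrt\kappa)$ products and solves already for $\varepsilon=1/5$.

\section{Conclusion}

For implicit complementarity problems with a diagonally dominant $M$-matrix and a contractive implicit mapping, solves with the fixed system matrix lower the deterministic worst-case cost from $\Omega(\kappa)$ to $\min\{1/\varepsilon,\sqrt\kappa\}$, up to logarithmic factors. No further improvement is possible with products and solves alone. Symmetry halves the exponents in our upper bounds, and a logarithmic number of fixed shifts makes the cost polylogarithmic.

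We have not proved that the exponents for symmetric matrices or for $p\ge2$ are optimal. The lower bound uses matrices of very large order. It does not cover randomized methods, or methods that use $A^T$ or read entries of $A$. The constants and logarithmic factors have not been optimized, and the practical performance of the methods remains to be tested.

\end{document}
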